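\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\conv}{conv}

\title{On scenario recourse inequalities -- A short proof of the convex hull theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In a Vehicle Routing Problem with Stochastic Demands (VRPSD), a recourse policy
tells each vehicle where to interrupt its planned route and unload at the depot.
For demands given by finitely many scenarios, Ota and Fukasawa (2026) proved that
their scenario recourse inequalities (SRIs) describe the convex hull of the
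recourse policies of any routing plan. Their proof uses two auxiliary flow
formulations, two applications of Hoffman's circulation theorem, and total
unimodularity. We prove the full theorem in about one page without any of these
tools. Rounding shifted partial sums writes a fractional solution as an explicit
average of integer vectors, and greedy unloading shows that these vectors are
policies. In an independent section, we also give a single short argument showing
that SRIs dominate both set cuts and partial route cuts.

\medskip
\noindent\textit{Keywords:} stochastic vehicle routing, convex hull, rounding.

\section{Introduction}

\emph{Vehicle Routing Problems with Stochastic Demands} (VRPSDs) ask for routes
that must be chosen before the demands are known. A vehicle that runs out of space
makes extra trips to the depot, and the expected cost of these trips is added to
the cost of the routes. Branch-and-cut algorithms usually bound this expected cost
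with \emph{integer L-shaped} (ILS) cuts (Gendreau et al., 1995; Hjorring and Holt,
1999; Parada et al., 2024; Ota and Fukasawa, 2025).

Ota and Fukasawa (2026) took a polyhedral approach to the case of finitely many
demand scenarios. They encode a \emph{recourse policy} as an integer vector that
counts the unloading trips at each customer in each scenario. Their main theorem
describes the convex hull of these vectors, first for one route (their Theorem~2),
then for disjoint routes with upper bounds (their Corollary~1), and finally for a
routing plan in terms of \emph{scenario recourse inequalities} (SRIs) (their
Theorem~3).

Their proof, which is the only one we know of, has three stages. A bidirected flow
model first shows that the orientation of a route is irrelevant (their Lemma~1).
Hoffman's circulation theorem then eliminates the flow variables of one route
(their Lemma~2), and integrality follows from the total unimodularity of
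consecutive-ones matrices and the Hoffman--Kruskal theorem. Lastly, a flow model
for the whole plan (their Lemma~3) is projected by a second use of Hoffman's
theorem (their Proposition~2), which gives the validity of the SRIs.

We replace all three stages with direct computations along a route. Specifically:
\begin{itemize}
\item We characterize the recourse policies by running one rule: always unload as
much as allowed (Lemma~\ref{lem:greedy}). The characterization is visibly
independent of the orientation.
\item We prove the three forms of the convex hull theorem at once, with a formula
for the convex combination (Theorem~\ref{thm:main}). The proof invokes no outside
result.
\item As a supplement, we derive the dominance of SRIs over two classes of ILS cuts
from one scaling argument (Theorem~\ref{thm:dominance} and
Corollary~\ref{cor:dominance}).
\end{itemize}

The devices we use are classical, and our contribution is to show that they
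suffice. The unloading rule is the queueing recursion of Lindley (1952). The
rounding is the systematic sampling of Madow (1949). Bartholdi et al.\ (1980) round
partial sums in covering problems, Bertsimas et al.\ (1999) prove integrality of
polyhedra by dependent rounding, and B\"armann and Schneider (2021, Section~8.4)
treat interval matrices by a closely related construction.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:policies}
contains the entire proof of the main theorem. Section~\ref{sec:optimal} derives
the resulting formulation, Section~\ref{sec:ils} treats ILS cuts, and
Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{0,a\}$. The entries of a vector $h$
are written $h_i$ or $h(i)$, and $h(S)=\sum_{i\in S}h_i$. In a graph, $\delta(v)$
consists of the edges at $v$, $E(S)$ of the edges inside $S$, and $E(S,T)$ of the
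edges joining disjoint sets $S$ and $T$.

\section{Problem description}
\label{sec:problem}

The model and terminology are those of Ota and Fukasawa (2026).

\subsection{Input data}

We are given a complete graph $(V,E)$ with edge costs $c$, whose vertices are a
depot $0$ and a set $V_+$ of $n$ customers. Vehicles have capacity $C>0$. Each
scenario $\xi\in[N]$ has a probability $p_\xi>0$ and a demand vector
$d^\xi\in\R^{V_+}_+$. For $S\subseteq V_+$, put
$k_\xi(S)=\lceil d^\xi(S)/C\rceil$. We will not need the assumptions of Ota and
Fukasawa that the data are rational and that $d^\xi(v)\le C$.

\subsection{Routes and routing plans}

A \emph{route} $R=(v_1,\dots,v_\ell)$ leaves the depot, visits the distinct
customers $v_1,\dots,v_\ell$ in order, and returns. Its \emph{subroutes} are the
sequences $R'=(v_i,\dots,v_j)$ with $1\le i\le j\le\ell$. In expressions such as
$d^\xi(R')$ and $k_\xi(R')$, a subroute stands for its set of customers. Routes are
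\emph{disjoint} if they share no customer, and a \emph{routing plan} is a
collection of disjoint routes that covers $V_+$.

As usual, routing plans are identified, through their edge incidence vectors, with
the integer points of
\[
\mc X_{\mathrm{sub}}=\bigl\{x\in[0,2]^E:\ x(\delta(v))=2\ \ \forall v\in V_+,\quad
x(E(S))\le|S|-1\ \ \forall\,\emptyset\ne S\subseteq V_+\bigr\}.
\]
We fix any $\mc X\subseteq\mc X_{\mathrm{sub}}$. This covers both first-stage
regions considered by Ota and Fukasawa.

\section{Recourse policies}
\label{sec:policies}

\subsection{Definition and greedy unloading}

In the next definition, $z(v_i)$ is the number of unloading trips made at $v_i$,
$g_i$ is the amount they remove, and $f_i$ is the load on leaving $v_i$ (with
$v_0=0$). It is Definition~2 of Ota and Fukasawa (2026), without the flow variables
that appear in no constraint.

\begin{definition}
\label{def:policy}
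A vector $z\in\Z^{V_+}_+$ is a \emph{recourse action} for $R=(v_1,\dots,v_\ell)$
and $\xi\in[N]$ if there are $f_0,\dots,f_\ell\in[0,C]$ and $g_1,\dots,g_\ell$ with
\begin{equation}
\label{eq:flow}
f_i=f_{i-1}+d^\xi(v_i)-g_i
\qquad\text{and}\qquad
0\le g_i\le C\,z(v_i),
\qquad\forall i\in[\ell].
\end{equation}
A \emph{recourse policy} for $R$ is a vector $y=(y^1,\dots,y^N)$ in which each
$y^\xi$ is a recourse action for $R$ and $\xi$. These vectors form the set $\Pi(R)$.
\end{definition}

\begin{lemma}
\label{lem:greedy}
A vector $z\in\Z^{V_+}_+$ is a recourse action for $R$ and $\xi$ if and only if
$z(R')\ge k_\xi(R')-1$ for every subroute $R'$ of $R$.
\end{lemma}

\begin{proof}
Since $z(R')$ is an integer, the condition is the same as
$d^\xi(R')-C\,z(R')\le C$. For a recourse action, summing \eqref{eq:flow} over
$R'=(v_i,\dots,v_j)$ gives $d^\xi(R')-C\,z(R')\le f_j-f_{i-1}\le C$.

Conversely, start with $f_0=0$ and unload as much as allowed:
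\[
g_j=\min\{C\,z(v_j),\ f_{j-1}+d^\xi(v_j)\},\qquad f_j=f_{j-1}+d^\xi(v_j)-g_j .
\]
Then $f\ge0$ and \eqref{eq:flow} holds, so only $f_j\le C$ remains to be checked.
If $f_j>0$, take the largest $i\le j$ with $f_{i-1}=0$. The loads $f_i,\dots,f_j$
are positive, so $g_h=C\,z(v_h)$ for $i\le h\le j$. Hence
$f_j=d^\xi(R')-C\,z(R')\le C$, where $R'=(v_i,\dots,v_j)$.
\end{proof}

Reversing $R$ does not change the condition in Lemma~\ref{lem:greedy}, so it does
not change $\Pi(R)$.

\subsection{The convex hull of recourse policies}

Fix upper bounds $b\in(\Z_+\cup\{\infty\})^{V_+}$ and let
\[
B=\{y\in\R^{[N]\times V_+}:\ 0\le y^\xi_v\le b_v\ \ \forall\xi\in[N],\ v\in V_+\}.
\]

\begin{theorem}[Ota and Fukasawa, 2026]
\label{thm:main}
Let $\mc R$ be a collection of disjoint routes with edge incidence vector $\bar x$.
For every $y\in B$, the following are equivalent:
\begin{enumerate}
\item[(a)] $y\in\conv\bigl(B\cap\bigcap_{R\in\mc R}\Pi(R)\bigr)$;
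\item[(b)] $y^\xi(R')\ge k_\xi(R')-1$ for every $\xi\in[N]$ and every subroute $R'$
of a route in $\mc R$;
\item[(c)] for every $\xi\in[N]$ and every nonempty set $S$ of customers visited by
$\mc R$,
\begin{equation}
\label{eq:sri}
y^\xi(S)\ge k_\xi(S)+\bar x(E(S))-|S|. \tag{SRI}
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~3 of Ota and Fukasawa is (a)$\Leftrightarrow$(c) for a routing plan and
finite $b$. Their Corollary~1 is (a)$\Leftrightarrow$(b) for finite $b$, and their
Theorem~2 is (a)$\Leftrightarrow$(b) for one route and $b\equiv\infty$.

\begin{proof}
(b)$\Leftrightarrow$(c). Split $S$ into its maximal subroutes $R_1,\dots,R_q$. The
edges of $\bar x$ inside $S$ form these $q$ paths, so $\bar x(E(S))=|S|-q$, and
\eqref{eq:sri} reads $y^\xi(S)\ge k_\xi(S)-q$. The case $q=1$ is (b). The general
case follows by adding the inequalities (b) for $R_1,\dots,R_q$, because
$\sum_i k_\xi(R_i)\ge k_\xi(S)$.

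(a)$\Rightarrow$(b). By Lemma~\ref{lem:greedy}, these linear inequalities hold on
$\bigcap_{R\in\mc R}\Pi(R)$, and hence on its convex hull.

(b)$\Rightarrow$(a). List the customers as $u_1,\dots,u_n$, route after route in
visiting order, with any unvisited customers at the end. Let
$Y^\xi_j=y^\xi(u_1)+\dots+y^\xi(u_j)$ and $Y^\xi_0=0$. For $t\in[0,1)$, define an
integer vector $z_t$ by
\begin{equation}
\label{eq:round}
z^\xi_t(u_j)=\lfloor Y^\xi_j+t\rfloor-\lfloor Y^\xi_{j-1}+t\rfloor,
\qquad\forall\xi\in[N],\ j\in[n].
\end{equation}
On an interval $I=\{u_i,\dots,u_j\}$, the sum telescopes to
$z^\xi_t(I)=\lfloor Y^\xi_j+t\rfloor-\lfloor Y^\xi_{i-1}+t\rfloor$. This integer
differs from $y^\xi(I)=Y^\xi_j-Y^\xi_{i-1}$ by less than $1$, so it obeys every
integer lower or upper bound that $y^\xi(I)$ obeys. Single customers and subroutes
are intervals. Thus $z_t$ lies in $B$ and satisfies (b), and
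Lemma~\ref{lem:greedy} gives $z_t\in\Pi(R)$ for all $R\in\mc R$.

Finally, $\int_0^1\lfloor a+t\rfloor\,dt=a$ for every real $a$, because the
integrand is $\lfloor a\rfloor+1$ on an interval of length $a-\lfloor a\rfloor$ and
$\lfloor a\rfloor$ elsewhere. Therefore $y=\int_0^1z_t\,dt$. Since $z_t$ takes
finitely many values, this is a convex combination.
\end{proof}

\begin{example}
Take one scenario, $C=10$, and one route with demands $(6,6,6)$. The vector
$y=(\frac12,\frac12,\frac12)$ satisfies (b). Formula~\eqref{eq:round} gives
$z_t=(0,1,0)$ for $t<\frac12$ and $z_t=(1,0,1)$ for $t\ge\frac12$. The greedy loads
$(f_0,\dots,f_3)$ are $(0,6,2,8)$ and $(0,0,6,2)$, respectively, and $y$ is the
midpoint of the two policies.
\end{example}

\begin{remark}
Each $z_t$ is computed with $O(Nn)$ arithmetic and floor operations. It changes
only when some $Y^\xi_j+t$ reaches an integer, so the combination uses at most
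$Nn+1$ policies.
\end{remark}

\section{Scenario-optimal recourse policies}
\label{sec:optimal}

For completeness, we recall how Theorem~\ref{thm:main} yields the formulation of
Ota and Fukasawa (2026). From now on, $b$ is finite and an unloading trip at $v$
has weight $w_v\ge0$. When $\Pi(R)\cap B\neq\emptyset$, the \emph{scenario-optimal
recourse cost} $\mc Q^*(R)$ is the minimum of $\sum_\xi p_\xi\,w^\top y^\xi$ over
this set.

\begin{corollary}
\label{cor:formulation}
Suppose that $\Pi(R)\cap B\ne\emptyset$ for every route $R$. The problem of finding
a routing plan in $\mc X$ with least routing cost plus scenario-optimal recourse
cost is formulated by
\begin{equation}
\label{eq:mip}
\begin{aligned}
\min\quad& c^\top x+\theta(V_+)\\
\text{s.t.}\quad
&\theta_v\ge\textstyle\sum_\xi p_\xi w_vy^\xi_v, &&\forall v\in V_+,\\
&y^\xi(S)\ge k_\xi(S)+x(E(S))-|S|,
&&\forall\,\emptyset\ne S\subseteq V_+,\ \xi\in[N],\\
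&x\in\mc X\cap\Z^E,\quad y\in B.
\end{aligned}
\end{equation}
\end{corollary}

\begin{proof}
Fix $x$, with routes $\mc R$. By Theorem~\ref{thm:main}, the least value of
$\theta(V_+)$ is the minimum of $\sum_\xi p_\xi\,w^\top y^\xi$ over
$B\cap\bigcap_{R\in\mc R}\Pi(R)$. Whether a nonnegative integer vector lies in
$\Pi(R)$ depends only on its entries on $R$. The minimum therefore splits over the
routes and equals $\sum_{R\in\mc R}\mc Q^*(R)$.
\end{proof}

\section{Projected SRIs that dominate ILS cuts}
\label{sec:ils}

Ota and Fukasawa (2026, Theorems~4 and~5) also compare SRIs with set cuts and
partial route cuts, using a separate dual construction for each class. Here we
obtain dominating inequalities for both classes from one argument. We do not
reprove their closed-form multipliers for set cuts. This section plays no part in
the proof of Theorem~\ref{thm:main}.

\subsection{Projected SRIs}

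Take multipliers $\alpha^\xi_S\ge0$ for the SRIs and $\beta^\xi_v\le0$ for the
bounds $y^\xi_v\le b_v$, and put $a^\xi_v=\beta^\xi_v+\sum_{S\ni v}\alpha^\xi_S$.
Call $(\alpha,\beta)$ \emph{admissible} if $a^\xi_v\le0$ whenever $w_v=0$. The
\emph{projected SRI} of an admissible pair is
\begin{equation}
\label{eq:projected}
\sum_{v:\,w_v>0}\Bigl(\max_{\xi}\frac{a^\xi_v}{p_\xi w_v}\Bigr)^{+}\theta_v
\ \ge\ \sum_\xi\Bigl(\sum_S\alpha^\xi_S\bigl(k_\xi(S)+x(E(S))-|S|\bigr)
+\sum_v\beta^\xi_vb_v\Bigr).
\end{equation}
It is valid for the linear programming (LP) relaxation of \eqref{eq:mip}, where
$\sum_{\xi,v}a^\xi_vy^\xi_v$ lies between its two sides.

For a family $\mc S$ of nonempty customer sets and a positive integer $\kappa$, let
\begin{equation}
\label{eq:lb}
L_\xi=\min\{w^\top z:\ z(S)\ge k_\xi(S)-\kappa\ \ \forall S\in\mc S,\quad
0\le z\le b\},
\qquad L(\mc S,\kappa)=\sum_\xi p_\xi L_\xi .
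\end{equation}
The next proof repairs a nearly feasible solution of this LP by scaling it and
truncating at the upper bounds. This is a familiar step for covering programs; see
Kolliopoulos and Young (2005) and Sridhar et al.\ (2013). The idea of looking for
multipliers with $\sum_S\bar\alpha_S\le L_\xi$ is due to Ota and Fukasawa.

\begin{theorem}
\label{thm:dominance}
Suppose that the LPs in \eqref{eq:lb} are feasible, and let $U$ be the union of the
sets in $\mc S$. There is an admissible pair $(\alpha,\beta)$ with the following
property. If $(x,\theta)$ satisfies \eqref{eq:projected}, $\theta\ge0$,
$\varepsilon\ge0$, and $x(E(S))\ge|S|-\kappa-\varepsilon$ for all $S\in\mc S$, then
$\theta(U)\ge(1-\varepsilon)\,L(\mc S,\kappa)$.
\end{theorem}

\begin{proof}
Fix $\xi$ and write $r_S=k_\xi(S)-\kappa$. We claim that
\begin{equation}
\label{eq:penalty}
\min\{w^\top z+L_\xi\,\eta:\ z(S)+\eta\ge r_S\ \ \forall S\in\mc S,\quad
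0\le z\le b,\quad\eta\ge0\}=L_\xi .
\end{equation}
The value $L_\xi$ is attained with $\eta=0$, and no point with $\eta\ge1$ does
better. Given a feasible point with $\eta<1$, set
$z'_v=\min\{b_v,\ z_v/(1-\eta)\}$. For $S\in\mc S$, let $T=\{v\in S:z'_v=b_v\}$ and
consider the integer $m=r_S-b(T)$. If $m\le0$, then $z'(S)\ge b(T)\ge r_S$. If
$m\ge1$, then $z(S\setminus T)\ge m-\eta\ge(1-\eta)m$, so $z'(S)\ge b(T)+m=r_S$.
Thus $z'$ is feasible in \eqref{eq:lb}, and
$w^\top z\ge(1-\eta)\,w^\top z'\ge(1-\eta)L_\xi$. This proves the claim.

LP duality applied to \eqref{eq:penalty} gives $\bar\alpha\in\R^{\mc S}_+$ and
$\bar\beta\le0$ with
\[
\bar\beta_v+\sum_{S\ni v}\bar\alpha_S\le w_v\quad\forall v\in V_+,\qquad
\sum_S\bar\alpha_S\le L_\xi,\qquad
\sum_S\bar\alpha_Sr_S+\sum_v\bar\beta_vb_v=L_\xi .
\]
For each $\xi$, set $(\alpha^\xi,\beta^\xi)=p_\xi(\bar\alpha,\bar\beta)$, with
$\alpha^\xi_S=0$ for $S\notin\mc S$. Then $a^\xi_v\le p_\xi w_v$ for all $v$, and
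$a^\xi_v\le0$ for $v\notin U$. So the pair is admissible, and the left side of
\eqref{eq:projected} is at most $\theta(U)$. Since
$k_\xi(S)+x(E(S))-|S|\ge r_S-\varepsilon$ for $S\in\mc S$, the right side is at
least $\sum_\xi p_\xi(L_\xi-\varepsilon L_\xi)$.
\end{proof}

\subsection{Set cuts and partial route cuts}

For a nonempty $S\subseteq V_+$ and a positive integer $k'$, the \emph{set cut} is
\begin{equation}
\label{eq:setcut}
\theta(S)\ge L(\{S\},k')\cdot\bigl(1+x(E(S))-|S|+k'\bigr).
\end{equation}
A \emph{partial route} $H=(S_1,\dots,S_\ell)$ is a sequence of disjoint nonempty
customer sets in which, of any two consecutive sets, at least one is a singleton.
Write $S_{ij}=S_i\cup\dots\cup S_j$, $\mc S_H=\{S_{ij}:1\le i\le j\le\ell\}$ and
$J=\{2,\ell-1\}\cap[\ell]$. Let $E_H$ consist of the edges that lie inside some
$S_h$ or join two consecutive sets. The \emph{partial route cut} is
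\begin{equation}
\label{eq:prcut}
\theta(S_{1\ell})\ge L(\mc S_H,1)\cdot W(x),
\end{equation}
where $W$ is the activation function of Ota and Fukasawa (2025):
\[
W(x)=1+\bigl(x(E_H)-|S_{1\ell}|+1\bigr)+\sum_{h\in J}\bigl(x(E(S_h))-|S_h|+1\bigr).
\]
We need the following estimate from Ota and Fukasawa (2026), for which
Appendix~\ref{app:activation} gives a short proof.

\begin{lemma}
\label{lem:activation}
For all $x\in\mc X_{\mathrm{sub}}$ and $S\in\mc S_H$, we have
$0\le|S|-1-x(E(S))\le1-W(x)$.
\end{lemma}

\begin{corollary}
\label{cor:dominance}
Consider points $(x,\theta)\in\mc X\times\R^{V_+}_+$.
\begin{enumerate}
\item[(a)] If the LPs defining $L(\{S\},k')$ are feasible, then a single projected
SRI implies \eqref{eq:setcut} at all such points with $x(E(S))\le|S|-k'$.
\item[(b)] If $\Pi(R)\cap B\ne\emptyset$ for every route $R$, then a single
projected SRI implies \eqref{eq:prcut} at all such points.
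\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:dominance} with $\varepsilon=|S|-k'-x(E(S))$. For
(b), take a route that visits $S_1,\dots,S_\ell$ in order. Each $S_{ij}$ is the
customer set of a subroute, so Lemma~\ref{lem:greedy} shows that the LPs defining
$L(\mc S_H,1)$ are feasible. By Lemma~\ref{lem:activation},
Theorem~\ref{thm:dominance} applies with $\varepsilon=1-W(x)$.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

The convex hull theorem rests on two facts: recourse policies are the integer
vectors that meet integer bounds on intervals of customers, and shifted rounding
preserves all such bounds. The rounding step therefore works unchanged if integer
lower or upper limits are placed on the number of trips within any subroute in any
scenario. It would be interesting to find strong analogues of the SRIs for such
limits when the routes are variable.

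\appendix

\section{Proof of Lemma~\ref{lem:activation}}
\label{app:activation}

\begin{proof}
Put $s_h=|S_h|-1-x(E(S_h))\ge0$ and, for $i\le j$,
\[
\sigma(i,j)=\sum_{h=i}^{j}s_h+\sum_{h=i}^{j-1}\bigl(1-x(E(S_h,S_{h+1}))\bigr).
\]
Nonnegativity of $x$ and the subtour constraints give
$\sigma(i,j)\ge|S_{ij}|-1-x(E(S_{ij}))\ge0$. It therefore suffices to bound
$\sigma(i,j)$ by $1-W(x)=\sigma(1,\ell)+\sum_{h\in J}s_h$. We use the identity
\begin{equation}
\label{eq:identity}
\sigma(i,j)=\sigma(1,\ell)+\bigl(s_i-\sigma(1,i)\bigr)
+\bigl(s_j-\sigma(j,\ell)\bigr).
\end{equation}

The term $s_i-\sigma(1,i)$ is always at most $s_i$, and we claim that it is at most
$0$ unless $i=2$. This is clear if $i=1$, or if $S_i$ is a singleton (so that
$s_i=0$). Otherwise $i\ge3$ and $S_{i-1}$ is a singleton $\{v\}$, and the degree
constraint at $v$ gives
\[
\sigma(1,i)-s_i=\sigma(1,i-2)+2-x\bigl(E(\{v\},S_{i-2}\cup S_i)\bigr)\ge0 .
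\]
Symmetrically, $s_j-\sigma(j,\ell)$ is at most $s_j$, and it is at most $0$ unless
$j=\ell-1$.

Hence \eqref{eq:identity} gives the desired bound, except when $i=j=2=\ell-1$,
where $s_2$ would be counted twice. In that case $\sigma(i,j)=s_2\le1-W(x)$
directly.
\end{proof}

\end{document}
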